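\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qm}{\mathbb{Q}^{\tilde\mu}}
\newcommand{\Wm}{W^{\tilde\mu}}
\newcommand{\tc}{\theta^{\circ}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Verification Proof for Robust Portfolio Selection\\
under State-dependent Confidence Set}
\author{Claude}
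\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the verification theorem of Guan, Jia and
Liang (2024). In their model, a CARA investor trades a risk-free asset and one
risky asset whose drift has a Gaussian prior. She guards against all drifts in a
confidence interval of fixed level centered at the posterior mean. The original
proof rests on exponential moment estimates, which require a short horizon. We
show that these estimates are unnecessary: along the candidate optimal strategy,
the candidate value process is bounded by an explicit constant. The bound follows
from It\^o's formula applied to the squared standardized distance between the
interest rate and the confidence interval. Admissibility is then immediate, and
optimality follows by completing a square. The associated Cauchy problem is
solved by a Gaussian integral. The theorem is obtained for the original classes
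of strategies and scenarios, and for every finite horizon.

\medskip\noindent
\textbf{Keywords:} Robust portfolio selection; Bayesian learning;
State-dependent confidence set; Verification theorem; Pathwise bound.
\end{abstract}

\section{Introduction}

The portfolio rules of \citet{merton1971} depend on the drift of the risky asset,
which is hard to estimate (\citet{merton1980}). One response is to learn the
drift from prices, as in \citet{lakner1995}, \citet{kz2001} and \citet{bgp2019}.
Another is to adopt the maxmin preferences of \citet{gs1989} and plan against the
worst drift in a given set, as in \citet{bp2017} and \citet{lr2021}.

\citet{gjl2024} combine the two. They consider one risky asset, a Gaussian prior
for its drift and a CARA utility $U$, and study
\begin{equation}\label{intro}
\sup_{\pi}\ \inf_{\tilde\mu(\cdot)\in\Lambda_{\cdot,Y(\cdot)}}
\E^{\Qm}[U(X^\pi(T))],
\end{equation}
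where $Y$ is the posterior mean and $\Lambda_{t,Y(t)}$ is a posterior confidence
interval. They derive a solution $\varphi$ of the
Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation and a candidate strategy
$\pi^*$. Their main result (Theorem~4.7) states that $\pi^*$ is optimal and that
$\varphi$ gives the value. Most of their proof concerns integrability. They
construct $\varphi$ using the fundamental solution of \citet{besala1975} and
estimate its gradient by comparing solutions of a stochastic differential
equation. They then prove that $\pi^*$ is admissible by two lemmas on exponential
moments and four applications of H\"older's inequality. This last step imposes
smallness conditions on the horizon, which the theorem inherits.

Several related models have been studied. Confidence regions that are updated
with the data appear in \citet{bcccj2019} and \citet{sw2020}. \citet{bcs2026}
give a stochastic representation of the value function in an adaptive-robust
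problem with exponential utility. The closest later work is \citet{llm2026}, who
allow several assets, non-Gaussian priors and a range of ambiguity sets around
the posterior mean, including pathwise ones such as that in \eqref{intro}. They
work with square-integrable strategies and use the martingale optimality
principle together with parabolic PDE theory. \citet{yanc2026} studies the
recalibration of Gaussian confidence intervals under a localized notion of
admissibility, and writes the optimal exposure by means of a soft threshold.

The contributions of this paper are as follows. First, we show that in the model
of \citet{gjl2024} the process $\varphi(t,X^{\pi^*}(t),Y(t))$ is \emph{bounded}
(Lemma~\ref{lem:bound}). Let $\psi$ be half the squared distance from the
interest rate to the confidence interval, measured in posterior standard
deviations. Along $\pi^*$, the stochastic integrals in $\psi$ and in
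$\ln(-\varphi)$ cancel, and the remaining drift has a deterministic upper bound.
This one computation replaces all the exponential moment estimates. Second, in
the same standardized variable the Cauchy problem behind $\varphi$ has
time-independent coefficients, and its solution and gradient bound can be read
off from a Gaussian integral (Theorem~\ref{thm:pde}). Third, we obtain the
verification theorem without the smallness conditions, together with a saddle
point and a description of all worst cases for $\pi^*$ (Theorem~\ref{thm:main}).

The model, the candidate solution and the definition of admissibility are due to
\citet{gjl2024}, but we use none of their lemmas or theorems. Verification by
completing a square is standard for exponential utility; see \citet{him2005}, and
\citet[Theorem~3.1]{llm2026} for the saddle point form. It is also well known
that the least favorable drift is the one nearest to the interest rate; see
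\citet{schied2005} and \citet{lr2021}. The change of variables in
Theorem~\ref{thm:pde} is the classical passage from Brownian motion to the
Ornstein--Uhlenbeck process (\citet{doob1942}). Without ambiguity,
Lemma~\ref{lem:bound} reduces to the known formula for the likelihood ratio under
a Gaussian prior. To our knowledge, the bound in the presence of ambiguity is
new.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:hjbi} constructs
$\varphi$ and computes its dynamics. Section~\ref{sec:opt} proves the bound and
the verification theorem. Section~\ref{sec:concl} concludes.

\section{Problem formulation}\label{sec:model}

Throughout, $T,\sigma,\sigma_0,k>0$, $a\ge0$ and $r,x_0,y_0\in\R$ are arbitrary
constants.

\subsection{Financial market}

The interest rate is $r$. On a complete probability space
$(\Omega,\mathcal F,\PP)$, the risky asset follows
$\dd S(t)=S(t)[\mu\,\dd t+\sigma\,\dd W(t)]$, where $W$ is a Brownian motion and
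$\mu\sim N(y_0,\sigma_0^2)$ is independent of $W$. The investor observes the
augmented filtration $\{\mathcal F^S_t\}_{0\le t\le T}$ generated by $S$.
Adaptedness and martingale properties always refer to this filtration.

By Gaussian filtering (see \citet[Propositions~2 and~11]{bgp2019}), the law of
$\mu$ given $\mathcal F_t^S$ is $N(Y(t),\gamma(t))$, where
\[
\gamma(t)=(\sigma_0^{-2}+t\sigma^{-2})^{-1},\qquad
\dd Y(t)=\frac{\gamma(t)}{\sigma}\dd W^S(t),\qquad Y(0)=y_0,
\]
and the innovation $W^S(t)=W(t)+\int_0^t\sigma^{-1}(\mu-Y(s))\dd s$ is a Brownian
motion under $\PP$. Note that $\gamma'=-\gamma^2/\sigma^2$.

Let $\Pi_0$ be the set of progressively measurable $\pi$ with
$\int_0^T\pi^2(t)\dd t<\infty$ a.s., where $\pi(t)$ is the amount held in the
risky asset. We write all dynamics in terms of the normalized excess return
\[
B(t)=W^S(t)+\int_0^t\frac{Y(s)-r}{\sigma}\dd s,
\]
a continuous semimartingale with $\langle B\rangle(t)=t$. The wealth $X^\pi$
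starts at $x_0$, and
\begin{equation}\label{state}
\dd X^\pi=rX^\pi\dd t+\sigma\pi\,\dd B,\qquad
\dd Y=\frac{\gamma(r-Y)}{\sigma^2}\dd t+\frac{\gamma}{\sigma}\dd B.
\end{equation}

\subsection{State-dependent confidence set}

Set $\Lambda_{t,y}=[y-a\sqrt{\gamma(t)},\,y+a\sqrt{\gamma(t)}]$. A scenario is a
measurable adapted process $\tilde\mu$ with $\tilde\mu(t)\in\Lambda_{t,Y(t)}$ for
all $t$, and $\mathcal M$ denotes the set of scenarios. For
$\tilde\mu\in\mathcal M$ we have $|\tilde\mu-Y|\le a\sigma_0$. Hence
\[
\frac{\dd\Qm}{\dd\PP}\bigg|_{\mathcal F_T^S}
=\exp\left\{\int_0^T\frac{\tilde\mu-Y}{\sigma}\dd W^S
-\frac12\int_0^T\Big(\frac{\tilde\mu-Y}{\sigma}\Big)^2\dd t\right\}
\]
defines a probability measure equivalent to $\PP$. By Girsanov's theorem,
\begin{equation}\label{girsanov}
\dd B=\theta\,\dd t+\dd\Wm,\qquad \theta=\frac{\tilde\mu-r}{\sigma},
\end{equation}
where $\Wm$ is a Brownian motion under $\Qm$. In particular,
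$\dd Y=\gamma\sigma^{-2}(\tilde\mu-Y)\dd t+\gamma\sigma^{-1}\dd\Wm$ has bounded
coefficients, so that
\begin{equation}\label{moment}
\sup_{0\le t\le T}\E^{\Qm}[Y^2(t)]<\infty.
\end{equation}

\subsection{Robust portfolio selection}

Let $U(x)=-\frac1k\ee^{-kx}$. The problem is to find
\begin{equation}\label{problem}
V(x_0)=\sup_{\pi\in\Pi}\ \inf_{\tilde\mu\in\mathcal M}\E^{\Qm}[U(X^\pi(T))],
\end{equation}
where $\Pi\subset\Pi_0$ is the class of admissible strategies in
Definition~\ref{def:adm}. As $U<0$, the expectations are well defined in
$[-\infty,0)$.

\section{HJBI equation and its solution}\label{sec:hjbi}

Introduce
\[
z(t,y)=\frac{y-r}{\sqrt{\gamma(t)}},\qquad
\psi(z)=\tfrac12\big((|z|-a)^+\big)^2 .
\]
The derivative $\psi'(z)=\sgn(z)(|z|-a)^+$ is Lipschitz, and we take
$\psi''=\mathbf 1_{\{|z|>a\}}$ as its a.e.\ derivative. The point of
$\Lambda_{t,y}$ nearest to $r$ and its Sharpe ratio are
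\[
\mu^\circ(t,y)=r+\sqrt{\gamma(t)}\,\psi'(z(t,y)),\qquad
\tc(t,y)=\frac{\sqrt{\gamma(t)}}{\sigma}\,\psi'(z(t,y)).
\]
If $r\in\Lambda_{t,y}$, then $\tc=0$. Otherwise $\mu^\circ$ is the endpoint of
$\Lambda_{t,y}$ facing $r$. Therefore, for $m\in\Lambda_{t,y}$,
\begin{equation}\label{proj}
\tc\Big(\frac{m-r}{\sigma}-\tc\Big)\ge0,
\quad\text{with equality if and only if } r\in\Lambda_{t,y}
\text{ or } m=\mu^\circ.
\end{equation}

The candidate value function and feedback of \citet[Proposition~3.2]{gjl2024} are
\begin{equation}\label{cand}
\varphi(t,x,y)=-\frac1k\ee^{-h(t)x+f(t,y)},\qquad
\hat\pi(t,y)=\frac{\gamma(t)f_y(t,y)+\sigma\tc(t,y)}{h(t)\sigma^2},
\end{equation}
where $h(t)=k\ee^{r(T-t)}$ and $f$ solves the Cauchy problem
\begin{equation}\label{pde}
f_t+\frac{\gamma^2}{2\sigma^2}f_{yy}+\frac{\gamma(r-y)}{\sigma^2}f_y
=\frac12(\tc)^2\quad\text{on }[0,T)\times\R,\qquad f(T,\cdot)=0.
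\end{equation}
These are their equations (3.3) and (3.4), with the three cases written as one.

\begin{theorem}\label{thm:pde}
Let $\xi\sim N(0,1)$ and
$P_sg(z)=\E\big[g(\ee^{-s/2}z+\sqrt{1-\ee^{-s}}\,\xi)\big]$. Then
\begin{equation}\label{fformula}
f(t,y)=-\int_0^{\tau(t)}P_s\psi(z(t,y))\,\dd s,\qquad
\tau(t)=\ln\frac{\gamma(t)}{\gamma(T)},
\end{equation}
belongs to $C^{1,2}([0,T]\times\R)$, solves \eqref{pde}, and satisfies
$|f|\le C(1+y^2)$ and $|f_y|\le C(1+|y|)$ for some constant $C$. It is the only
solution of polynomial growth in $C^{1,2}([0,T)\times\R)\cap C([0,T]\times\R)$.
\end{theorem}

\begin{proof}
The function $P_s\psi(z)$ is continuous for $s\ge0$. For $s>0$ it is an integral
against the Gaussian transition density of the Ornstein--Uhlenbeck process, so it
is smooth and $\partial_sP_s\psi=\mathcal AP_s\psi$, where
$\mathcal A=\frac12(\partial_{zz}-z\partial_z)$. Moreover,
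\[
0\le P_s\psi\le1+z^2,\qquad
|\partial_zP_s\psi|=\ee^{-s/2}|P_s\psi'|\le1+|z|,\qquad
|\partial_{zz}P_s\psi|=\ee^{-s}P_s\psi''\le1.
\]
By dominated convergence, $v(\tau,z)=\int_0^\tau P_s\psi(z)\dd s$ belongs to
$C^{1,2}([0,\infty)\times\R)$, and $\mathcal Av=P_\tau\psi-\psi=v_\tau-\psi$. The
regularity and the bounds for $f=-v(\tau(t),z(t,y))$ follow, and $f(T,\cdot)=0$.
Since $\tau'=-\gamma/\sigma^2$, $z_t=\gamma z/(2\sigma^2)$ and
$z_y=\gamma^{-1/2}$, the left side of \eqref{pde} equals
\[
\frac{\gamma}{\sigma^2}\Big(v_\tau-\frac z2v_z-\frac12v_{zz}+zv_z\Big)
=\frac{\gamma}{\sigma^2}(v_\tau-\mathcal Av)
=\frac{\gamma}{\sigma^2}\psi=\frac12(\tc)^2 .
\]

For uniqueness, let $D$ be the difference of two solutions. Let $\bar Y$ be the
Gaussian process that solves the second equation in \eqref{state} from
$\bar Y(t)=y$, with a Brownian motion in place of $B$. Then $D(s,\bar Y(s))$ is a
local martingale on $[t,T)$, dominated by a polynomial in $\sup_s|\bar Y(s)|$.
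Thus $D(t,y)=\E[D(T,\bar Y(T))]=0$.
\end{proof}

From now on, $\tc$, $f$ and $f_y$ are evaluated at $(t,Y(t))$. For $\pi\in\Pi_0$,
define
\[
J^\pi(t)=\varphi(t,X^\pi(t),Y(t))<0,\qquad
u^\pi=h\sigma\pi-\frac{\gamma}{\sigma}f_y .
\]
Then $J^\pi(0)=\varphi(0,x_0,y_0)$ and $J^\pi(T)=U(X^\pi(T))$. The candidate
strategy $\pi^*(t)=\hat\pi(t,Y(t))$ is adapted and continuous, so it belongs to
$\Pi_0$. By \eqref{cand}, it is characterized by $u^{\pi^*}=\tc$.

\begin{proposition}\label{prop:ito}
For all $\pi\in\Pi_0$ and $\tilde\mu\in\mathcal M$, with $\theta$ as in
\eqref{girsanov},
\begin{align}
\dd\ln(-J^\pi)&=\tfrac12(\tc)^2\dd t-u^\pi\dd B,\label{logJ}\\
\dd J^\pi&=J^\pi\Big[\tfrac12(u^\pi-\tc)^2-u^\pi(\theta-\tc)\Big]\dd t
-J^\pi u^\pi\dd\Wm.\label{dJ}
\end{align}
\end{proposition}

\begin{proof}
By \eqref{state} and \eqref{pde}, $\dd(hX^\pi)=h\sigma\pi\,\dd B$ and
$\dd f=\frac12(\tc)^2\dd t+\frac\gamma\sigma f_y\dd B$. Subtracting gives
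\eqref{logJ}. Hence
$\dd J^\pi=J^\pi\big[\frac12(\tc)^2+\frac12(u^\pi)^2\big]\dd t-J^\pi u^\pi\dd B$,
and substituting \eqref{girsanov} gives \eqref{dJ}.
\end{proof}

The drift in \eqref{dJ} is the generator of $(t,X^\pi,Y)$ applied to $\varphi$.
It is nonpositive when $\theta=\tc$, and nonnegative when $u^\pi=\tc$ by
\eqref{proj}. Its value under $\sup_\pi\inf_{\tilde\mu}$ is therefore zero, which
is the HJBI equation of Problem~\eqref{problem}.

\section{Optimal solution}\label{sec:opt}

\subsection{Admissible investment strategies}

We use Definition~4.1 of \citet{gjl2024} unchanged.

\begin{definition}\label{def:adm}
A strategy $\pi\in\Pi_0$ is admissible, written $\pi\in\Pi$, if for every
$\tilde\mu\in\mathcal M$ the process
\[
N^{\pi,\tilde\mu}(t)=\int_0^t\Big(\varphi_x\sigma\pi
+\varphi_y\frac\gamma\sigma\Big)\dd\Wm,\qquad 0\le t\le T,
\]
is a $\Qm$-supermartingale. The derivatives are evaluated at $(s,X^\pi(s),Y(s))$.
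\end{definition}

Since $\varphi_x=-h\varphi$ and $\varphi_y=f_y\varphi$, the integrand is
$-J^\pi u^\pi$. Thus $N^{\pi,\tilde\mu}$ is the stochastic integral in
\eqref{dJ}.

\subsection{Admissibility of the candidate strategy}

The next lemma is the key step. Its proof uses the fact that It\^o's formula
$\dd g(\zeta)=g'(\zeta)\dd\zeta+\frac12g''(\zeta)\dd\langle\zeta\rangle$ holds
for every real continuous semimartingale $\zeta$ and every $g\in C^1(\R)$ with
locally absolutely continuous derivative; see
\citet[Chapter~VI, Theorem~1.5 and Corollary~1.6]{ry1999} or \citet{os2025}.

\begin{lemma}\label{lem:bound}
Almost surely, for all $t\in[0,T]$,
\[
|J^{\pi^*}(t)|\le K:=|\varphi(0,x_0,y_0)|\;\ee^{\psi(z(0,y_0))}
\sqrt{1+\sigma_0^2T/\sigma^2}.
\]
\end{lemma}

\begin{proof}
Let $\zeta(t)=z(t,Y(t))$. By \eqref{state},
$\dd\zeta=-\frac{\gamma}{2\sigma^2}\zeta\,\dd t+\frac{\sqrt\gamma}{\sigma}\dd B$.
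As $\tc=\frac{\sqrt\gamma}{\sigma}\psi'(\zeta)$, It\^o's formula and \eqref{logJ}
with $u^{\pi^*}=\tc$ give
\begin{align*}
\dd\psi(\zeta)&=\frac{\gamma}{2\sigma^2}
\big[\psi''(\zeta)-\zeta\psi'(\zeta)\big]\dd t+\tc\dd B,\\
\dd\ln|J^{\pi^*}|&=\frac{\gamma}{2\sigma^2}\psi'(\zeta)^2\dd t-\tc\dd B.
\end{align*}
The stochastic integrals cancel in the sum. Because
$\psi'(z)(z-\psi'(z))=a|\psi'(z)|$, we obtain
\begin{equation}\label{key}
\dd\big[\ln|J^{\pi^*}|+\psi(\zeta)\big]
=\frac{\gamma}{2\sigma^2}\big[\psi''(\zeta)-a|\psi'(\zeta)|\big]\dd t
\le\frac{\gamma}{2\sigma^2}\dd t=-\frac12\dd\ln\gamma .
\end{equation}
Integrate, and use $\psi(\zeta(t))\ge0$ and
$\gamma(0)/\gamma(t)\le1+\sigma_0^2T/\sigma^2$.
\end{proof}

\begin{proposition}\label{prop:adm}
Along $\pi^*$, the integrals $\int\varphi_x\sigma\pi^*\dd\Wm$ and
$\int\varphi_y\frac\gamma\sigma\dd\Wm$ are square-integrable $\Qm$-martingales
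for every $\tilde\mu\in\mathcal M$. In particular, $\pi^*\in\Pi$.
\end{proposition}

\begin{proof}
The integrands are $-h\sigma\pi^*J^{\pi^*}$ and $\frac\gamma\sigma f_yJ^{\pi^*}$.
By Theorem~\ref{thm:pde}, \eqref{cand} and Lemma~\ref{lem:bound}, both are
bounded by a constant multiple of $1+|Y|$. Now apply \eqref{moment}.
\end{proof}

\subsection{Verification theorem}

Define two scenarios by
\[
\tilde\mu^\circ(t)=\mu^\circ(t,Y(t)),\qquad
\tilde\mu^*(t)=Y(t)-a\sqrt{\gamma(t)}\,\sgn\tc(t,Y(t)),
\]
with $\sgn0=0$. They coincide whenever $r\notin\Lambda_{t,Y(t)}$. Since
$\pi^*-\gamma f_y/(h\sigma^2)$ has the sign of $\tc$, the scenario $\tilde\mu^*$
is the one in \citet[Theorem~4.7]{gjl2024}.

\begin{theorem}[Verification Theorem]\label{thm:main}
In the model of Section~\ref{sec:model}, for every $T>0$, the strategy $\pi^*$ is
admissible and optimal for Problem~\eqref{problem}, $\tilde\mu^*$ is a worst-case
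scenario for it, and
\begin{equation}\label{value}
V(x_0)=\min_{\tilde\mu\in\mathcal M}\E^{\Qm}[U(X^{\pi^*}(T))]
=\E^{\mathbb Q^{\tilde\mu^*}}[U(X^{\pi^*}(T))]=\varphi(0,x_0,y_0).
\end{equation}
Moreover, for all $\pi\in\Pi$ and $\tilde\mu\in\mathcal M$,
\begin{equation}\label{saddle}
\E^{\mathbb Q^{\tilde\mu^\circ}}[U(X^\pi(T))]\le\varphi(0,x_0,y_0)
\le\E^{\Qm}[U(X^{\pi^*}(T))].
\end{equation}
The second inequality is an equality if and only if $\tilde\mu=\tilde\mu^\circ$
holds $\dd t\otimes\dd\PP$-a.e.\ on $\{r\notin\Lambda_{t,Y(t)}\}$.
\end{theorem}

\begin{proof}
Let $\pi\in\Pi$ and take $\tilde\mu=\tilde\mu^\circ$ in \eqref{dJ}. Then
$\theta=\tc$ and the drift is nonpositive, so
\[
U(X^\pi(T))\le\varphi(0,x_0,y_0)+N^{\pi,\tilde\mu^\circ}(T).
\]
By Definition~\ref{def:adm}, the last term has nonpositive expectation under
$\mathbb Q^{\tilde\mu^\circ}$. This proves the first inequality in
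\eqref{saddle}.

Next, let $\tilde\mu\in\mathcal M$ and take $\pi=\pi^*$ in \eqref{dJ}. Then
$u^{\pi^*}=\tc$, and $N^{\pi^*,\tilde\mu}$ is a martingale by
Proposition~\ref{prop:adm}. Hence
\[
\E^{\Qm}[U(X^{\pi^*}(T))]=\varphi(0,x_0,y_0)
+\E^{\Qm}\left[\int_0^T|J^{\pi^*}|\,\tc(\theta-\tc)\dd t\right].
\]
As $|J^{\pi^*}|>0$ and $\Qm$ is equivalent to $\PP$, \eqref{proj} gives the
second inequality and its equality case. That case includes $\tilde\mu^*$.

The first inequality gives $V(x_0)\le\varphi(0,x_0,y_0)$. The second gives the
reverse inequality, because $\pi^*\in\Pi$. Thus the supremum in \eqref{problem}
is attained at $\pi^*$, and \eqref{value} holds.
\end{proof}

\begin{remark}
The hypotheses of \citet[Theorem~4.7]{gjl2024} include
\[
2(2\delta_1^2\delta_7-\delta_1)\delta_8\Big(1+\frac1{\epsilon_3}\Big)
\frac{\sigma_0^4T^2}{\sigma^4}<1
\]
for some $\epsilon_3>0$ and $\delta_1,\delta_7,\delta_8>1$ with
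$1/\delta_7+1/\delta_8=1$. Since
\[
(2\delta_1^2\delta_7-\delta_1)\delta_8>(2\delta_7-1)\delta_8
=3+2(\delta_7-1)+\frac1{\delta_7-1}\ge3+2\sqrt2,
\]
this forces $\sigma_0^2T/\sigma^2<1-1/\sqrt2$. The posterior variance must then
fall by less than $23\%$ over the whole horizon. Theorem~\ref{thm:main} has no
such restriction.
\end{remark}

\begin{remark}
At $t=T$, Lemma~\ref{lem:bound} reads $X^{\pi^*}(T)\ge-\frac1k\ln(kK)$. The
optimal terminal wealth thus has a deterministic floor.
\end{remark}

\subsection{The case without ambiguity}

When $a=0$, we have $\psi(z)=z^2/2$, and \eqref{fformula} gives
$\gamma f_y=-(1-\gamma(T)/\gamma(t))(y-r)$. Hence
\[
\pi^*(t)=\frac{\gamma(T)}{\gamma(t)}\,\frac{Y(t)-r}{h(t)\sigma^2},
\]
which is the Bayesian strategy of \citet{bgp2019}. In this case \eqref{key} is an
equality, so that
\[
\frac{J^{\pi^*}(0)}{J^{\pi^*}(t)}=\sqrt{\frac{\gamma(t)}{\gamma(0)}}\,
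\exp\Big\{\frac{\zeta^2(t)-\zeta^2(0)}2\Big\}.
\]
This is the likelihood ratio of $\PP$ with respect to the risk-neutral measure on
$\mathcal F_t^S$ under a Gaussian prior (cf.\ \citet{kz2001}). As $\zeta(T)$ is a
nondegenerate Gaussian variable, the constant $K$ is the best possible when
$a=0$.

\section{Conclusions}\label{sec:concl}

We have proved the verification theorem of \citet{gjl2024} for every finite
horizon. The proof consists of a Gaussian integral, the identity \eqref{dJ} and
the pathwise inequality \eqref{key}. Ambiguity enters \eqref{key} through the
indicator $\psi''\le1$ and the term $-a|\psi'|\le0$, so it can only lower the
drift relative to the Bayesian case. The candidate value process is therefore
bounded, and the second moment of $Y$ is the only integrability that the
admissibility of $\pi^*$ requires.

\end{document}
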